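\documentclass{article}
\usepackage[margin=1.02in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fh}{\widehat F}
\newcommand{\sh}{\widehat\sigma}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\relu}{ReLU}

\title{An Exponential Advantage of Depth for Learning\\ Neural Network Classifiers with Gradient Methods}
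\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep ReLU networks can represent classifiers that shallow networks need exponentially many neurons to approximate. We show that gradient methods can also find such classifiers in polynomial time. The targets are Cantor sets with $L$ levels whose position and contraction ratios are unknown, and the learner has $L+1$ hidden layers of constant width. Our first result is that SGD with a constant step-size, started from zero and unfreezing one layer at a time, learns these targets in polynomially many steps. For inputs uniform on a cube, it reaches any prescribed test error on a problem where every ReLU network of depth $D$ needs width $2^{\Omega(L/D)}$. The lower bound is unconditional and allows arbitrary weights. Our second result removes the unfreezing schedule when the contraction ratios are below an absolute constant. The biases of all blocks of a residual network start from the same value and are trained together by mini-batch SGD with weight decay and a Polyak-type step-size, and the blocks learn the $L$ scales in the correct order. Both results cover distributions on which no network of polynomial width and depth $o(L/\log L)$ does noticeably better than random guessing.
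\end{abstract}

\section{Introduction}
\subsection{Overview}
Guarantees for training deep classifiers usually treat depth as a cost. Taheri, Thrampoulidis and Mazumdar \cite{ttm} bound the test error of gradient descent by $\widetilde O(e^{O(L)}/(\gamma^2n))$, where $L$ is the depth, $n$ the sample size and $\gamma$ the margin of the neural tangent kernel (NTK). They also show that leaving the kernel regime helps on the XOR distribution, but one hidden layer is enough there. They close by asking what a gradient method gains from additional layers.

Approximation theory suggests that the gain could be exponential. A network of depth $L$ and constant width can oscillate $2^L$ times, and a network of depth $D$ needs width $2^{\Omega(L/D)}$ to follow it \cite{telgarsky}. Whether training can realize this separation is a different matter. The early layers of such a network must be correct to within $2^{-\Omega(L)}$, which is far below the sampling error of a polynomial-size batch. Moreover, gradient descent provably fails on the standard examples under common initializations \cite{mss,myss}. These failures led Malach and Shalev-Shwartz to conjecture that deep networks can be trained only on distributions that shallower networks already approximate.

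We prove that gradient methods do realize the exponential separation. The targets are Cantor sets, as in \cite{mss}, but with an unknown contraction ratio at every level. Each layer therefore has something to learn, and each layer is initialized without any information about it. Our contributions are as follows; Table \ref{tab:lit} places them among earlier results.

\begin{itemize}[leftmargin=*]
\item Theorem \ref{thm:unfreeze} shows that SGD with gradual unfreezing learns every symmetric Cantor set whose relative gaps and ratios are at least inverse-polynomial, along an unknown direction in $\R^d$, from $\poly(d,L,1/\eps)$ samples.
\item Corollary \ref{cor:uniform} specializes this to uniform inputs. A network with $O(L)$ neurons is trained to test error $\eps$ on a problem where every ReLU network of depth $D$ and width $m$ has constant error unless $(m+1)^D>2^{L/2-3}$.
\item Theorem \ref{thm:e2e} gives a polynomial-time guarantee for end-to-end training when the contraction ratios are below an absolute constant. All blocks share one initial value and one update rule.
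\item Corollary \ref{cor:fine} and Proposition \ref{prop:kernel} show that training succeeds even when shallow networks have an exponentially small advantage over guessing, and when margin bounds for any fixed kernel are vacuous.
\end{itemize}

The networks we train are simple. They have one unit per layer, the weights between hidden layers are normalized and fixed, and the hidden layers learn through their biases. The loss is a squared hinge and the labels are noiseless. We make no claim about wide networks with all weights trained from a Gaussian initialization. The shallow competitors are unrestricted.

\begin{table}[t]
\centering\small
\begin{tabular}{p{4.3cm}p{2.3cm}p{3.7cm}p{4.1cm}}
\toprule
&{\bf Learner's depth}&{\bf Training}&{\bf Networks ruled out}\\
\midrule
\cite{safranlee,rzg,ndl}&$2$&gradient methods&depth $1$\\[.08in]
\cite{rwl}&logarithmic&layerwise coordinate descent&constant depth\\[.08in]
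Thm.~\ref{thm:unfreeze}, Cor.~\ref{cor:uniform}&$L+1$&SGD, gradual unfreezing&depth $D$, width $2^{cL/D}$, arbitrary weights\\[.08in]
Thm.~\ref{thm:e2e}, Cor.~\ref{cor:fine}&$L+1$&end-to-end mini-batch SGD&the same, even for weak approximation\\
\bottomrule
\end{tabular}
\caption{Depth separations in which the deeper network is obtained by training. Depth counts hidden layers, and $c>0$ is a constant. In the last two rows the learner has $O(L)$ neurons and its running time is polynomial in $L$.}
\label{tab:lit}
\end{table}

\subsection{Prior works}
\paragraph{Deep nets in the kernel regime.} Under an NTK margin condition, gradient descent learns classifiers at polylogarithmic width \cite{jt,chen,ttm}. For ReLU networks the dependence on depth can be made polynomial \cite{li}. These bounds do not show that a deeper network learns anything a shallower one cannot. On our targets they are vacuous until the sample size is exponential (Proposition \ref{prop:kernel}).

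\paragraph{Algorithmic depth separations.} Gradient methods are known to separate two hidden layers from one \cite{safranlee,rzg,ndl}. Deeper networks provably learn several hierarchical models \cite{staircase,azl,daniely,rdkl}, but those works give no lower bound against all networks of constant depth. The closest result is that of Ren, Wang and Lee \cite{rwl}, who separate logarithmic from constant depth on hierarchical staircase functions using layerwise coordinate descent. Our gap is exponential in the size of the learner at every constant depth. It remains superpolynomial up to depth $o(L/\log L)$, and in Theorem \ref{thm:e2e} the training is not layerwise. Lower bounds against unrestricted constant-depth networks face circuit-complexity barriers for Boolean or polynomially Lipschitz targets \cite{vs}. Like \cite{telgarsky}, we avoid these barriers by using exponentially fine targets. Finally, SGD can emulate general learning algorithms when the network is built to encode them \cite{as}. Our networks use no such encoding, since all their hidden biases start out equal.

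\paragraph{Fractal targets.} Malach and Shalev-Shwartz \cite{mss} proposed fractal distributions as a test of whether training exploits depth. They proved that gradient descent fails on a Cantor distribution whose negative examples lie in the finest gaps. For uniform inputs and standard random initializations, \cite{myss} showed that learnability by gradient descent requires weak approximation by a shallow network. Corollary \ref{cor:fine} shows that this principle does not extend to all distributions and gradient methods. It contradicts neither theorem, because the losses and initializations differ.

\paragraph{Origins of the techniques.} Representing a fractal by repeated folds, and counting linear pieces for lower bounds, come from \cite{montufar,telgarsky,mss}. Our networks preserve gradient norms in the sense of \cite{anil}. Gradual unfreezing is related to progressive stacking \cite{gong}, and the refinement of early layers by later ones is called backward feature correction in \cite{azl}. On positive examples our loss is the one-class objective of \cite{ruff}. The recursion behind Theorem \ref{thm:unfreeze} is a form of decision-directed equalization \cite{lucky}, and the one-fold objective behind Theorem \ref{thm:e2e} resembles Sato's cost \cite{sato}. We also use the theorem of Friedgut, Kalai and Naor \cite{fkn}.

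\subsection*{Notation}
The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\widetilde O$ hides logarithmic factors. For vectors, $\|\cdot\|$ is the Euclidean norm and $e_j$ is the $j$th basis vector. For random variables, $\|\cdot\|_{L^q}$ is the $L^q$ norm. We set $\sign(0)=1$ and $\relu'(0)=0$. A ReLU network of depth $D$ and width $m$ has $D$ hidden layers of at most $m$ neurons and an affine output. It may have arbitrary real weights and skip connections. Running time counts arithmetic operations.

\section{Main results}
We first define the targets. Start from an interval in $[-\frac12,\frac12]$ with center $v_0$ and half-length $r_1$. In round $l=1,\dots,L$, replace every current interval by its two end pieces of half-length $r_{l+1}=\rho_lr_l$, where $0<\rho_l<\frac12$. With $v_l:=r_l-r_{l+1}$ and $r:=r_{L+1}$, the result is the Cantor set
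\begin{equation}\label{eq:cantor}
K=\Big\{v_0+\sum_{l=1}^Lv_lz_l+u\;:\;z\in\{\pm1\}^L,\ |u|\le r\Big\},
\end{equation}
a union of $2^L$ intervals. Let $\mathcal C_L[a,b]$ be the class of such sets with $r_1\ge a$ and all $\rho_l\in[a,b]$.

\begin{assumption}[Data]\label{ass:data}
The input is $x=(x_1,\bar x)\in[-1,1]^d$. For an unknown $w^\star\in\R^{d-1}$ with $\|w^\star\|_1\le\frac12$, let $\xi=x_1+\langle w^\star,\bar x\rangle$. The label is $y=1$ if $\xi\in K$ and $y=-1$ otherwise, and $\Pr(y=1)\ge p$. Given $y=1$, the variables $\xi$ and $\bar x$ are independent and uniform on $K$ and $[-1,1]^{d-1}$.
\end{assumption}

The distribution of the negative examples is arbitrary. The assumption holds, with $p=|K|/2$, when $x$ is uniform on the cube.

Let $h^\star(x)$ be the distance from $\xi$ to the nearest of the $2^L$ interval centers. Then $\Phi^\star:=r-h^\star$ is a perfect classifier. For $\eps\in(0,\frac12)$, we call a network $\Phi$ \emph{$\eps$-accurate} if
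\[
\sup_{x\in[-1,1]^d}|\Phi(x)-\Phi^\star(x)|\le\eps r.
\]
Such a network misclassifies at most an $\eps$ fraction of the positive examples. It misclassifies no negative example whose $\xi$ is farther than $\eps r$ from $K$. Since $r<2^{-L}$, this is an exponentially precise guarantee.

Our networks have the form $\Phi=\tau-h$, where $h\ge0$ is the last hidden unit. The loss on an example is $f(y\Phi(x))$, with $f(a)=\frac12\max\{0,-a\}^2$. The hidden layers are trained while the output bias stays at $\tau=0$. During that time a positive example has loss $h(x)^2/2$ and a negative example has loss zero. Afterwards, $\tau$ is fitted by $\lceil3\log(2/\zeta)/(p\eps)\rceil$ steps of SGD with step-size one, where $\zeta\in(0,1)$ is the allowed failure probability.

\subsection{Learning Cantor sets with deep nets}
Consider the network with one absolute-value unit in each of $L+1$ hidden layers:
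\begin{equation}\label{eq:netA}
h_0=|x_1+\langle w,\bar x\rangle-b_0|,\qquad h_l=|h_{l-1}-b_l|\quad(1\le l\le L),\qquad\Phi=\tau-h_L.
\end{equation}
It is a ReLU network of width two, because $|a|=\relu(a)+\relu(-a)$. Nonzero weights between the hidden layers would only rescale the biases and the output, and we have normalized them to one.

All parameters start at zero. Training has stages $k=0,\dots,L$ of equal length. In stage $k$, each step draws one fresh example and takes a gradient step in $(w,b_0,\dots,b_k)$ on the loss of the whole network. One step-size $\eta$ is used for all these parameters in all stages.

\begin{theorem}[SGD with gradual unfreezing]\label{thm:unfreeze}
Let $0<\alpha\le\frac13$ and let Assumption \ref{ass:data} hold with $K\in\mathcal C_L[\alpha,\frac{1-\alpha}2]$. There are a step-size and a stage length, depending only on $d,L,p,\alpha,\eps,\zeta$, for which the trained network is $\eps$-accurate with probability at least $1-\zeta$. The total number of steps, and hence of samples, is
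\[
\widetilde O\left(\frac{L(d+L)^2}{p^2\alpha^4\eps^2}\right).
\]
\end{theorem}

The theorem needs only that no relative gap $1-2\rho_l$ and no ratio $\rho_l$ is too small. The choice $\alpha=\frac13$ covers the middle-thirds set, and $\alpha=1/L$ covers sets of constant measure.

\begin{remark}
The proof (Appendix \ref{app:unfreeze}) explains where the exponential precision comes from. By the start of stage $k\ge1$, the network has folded $2^k$ pieces of $K$ almost on top of one another. The stochastic gradients, and therefore their noise, now have size $O(r_k)$. The curvature of the loss in every trained parameter is still of order $p$. So a stage of fixed length reduces the error in \emph{all} trained parameters to a small fraction of $r_{k+1}$. In particular, the first layer keeps improving as later layers are learned.
\end{remark}

\subsubsection{Specializing to uniform inputs}
Under uniform inputs, unlabeled data carry no information about the target.

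\begin{corollary}[Exponential depth separation]\label{cor:uniform}
Let $L\ge3$ and let $x$ be uniform on $[-1,1]^d$. Let $K$ start from $[-\frac12,\frac12]$ and have all ratios equal to $\frac12(1-\frac1L)$. For every $w^\star$ with $\|w^\star\|_1\le\frac12$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item With probability at least $1-\zeta$, the training of Theorem \ref{thm:unfreeze} reaches test error at most $\eps$ in $\widetilde O(L^5(d+L)^2/\eps^2)$ steps.
\item Every ReLU network of depth $D$ and width $m$ with $(m+1)^D\le2^{L/2-3}$ has test error at least $1/32$.
\end{enumerate}
\end{corollary}

Thus no number of samples or iterations lets a network of width $\poly(L)$ and depth $o(L/\log L)$ match the trained deep network. At constant depth, exponentially many neurons are needed.

\subsection{Training all layers from the first step}
In Theorem \ref{thm:unfreeze}, the schedule decides which layer learns which scale. We now show that the training dynamics can make this assignment by themselves. Let $d=1$ and consider the residual network
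\begin{equation}\label{eq:netB}
g_0=x,\qquad g_l=g_{l-1}-2\relu(g_{l-1}-\theta_l)\quad(1\le l\le L),\qquad\Phi=\tau-|g_L-\bar g|.
\end{equation}
Since $g_l=\theta_l-|g_{l-1}-\theta_l|$, this is another parameterization of Eq.~\ref{eq:netA}. The term $\bar g$ is a mean-only batch normalization \cite{sk}.

Every bias starts at $\theta_l=1$, so every block starts as the identity on $[-1,1]$. Negative examples have zero loss, so we let a batch consist of $n$ fresh positive examples $x^1,\dots,x^n$. The mean, loss and root loss of the batch are
\[
\bar g=\frac1n\sum_{i=1}^ng_L(x^i),\qquad\Fh(\theta)=\frac1{2n}\sum_{i=1}^n\big(g_L(x^i)-\bar g\big)^2,\qquad\sh=\sqrt{2\Fh(\theta)}.
\]
Each of $T$ iterations updates all the biases by
\begin{equation}\label{eq:update}
\theta^+=\theta-\eta\big(\nabla\Fh(\theta)+\lambda\sh\,\theta\big).
\end{equation}
This is a gradient step on $\sh+\frac\lambda2\|\theta\|^2$, the root loss with weight decay. Its step-size $\eta\sh$ is proportional to the current root loss, as in Polyak's rule \cite{polyak}. After the last iteration, $\bar g$ is fixed at the mean of one more batch and $\tau$ is fitted as before.

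\begin{theorem}[End-to-end training]\label{thm:e2e}
There is an absolute constant $\rho_0>0$ such that the following holds for all $0<\rho\le\rho_0$. Let Assumption \ref{ass:data} hold with $d=1$, $K\in\mathcal C_L[\rho^2,\rho]$ and $K\subset[\frac14,\frac12]$. There are $\eta,\lambda,T_0,n_0$, depending only on $L,\rho,\eps$ and satisfying
\[
1/\eta,\ 1/\lambda,\ T_0,\ n_0\ \le\ \poly\big(L/(\rho\eps)\big),
\]
such that for every $T\ge T_0$ and $n\ge n_0\log(T/\zeta)$, the trained network is $\eps$-accurate with probability at least $1-\zeta$.
\end{theorem}

The guarantee is for the last iterate, and $\rho_0$ does not depend on $L$. We have not optimized the polynomial, whose degree is large.

\begin{remark}
The proof (Appendix \ref{app:e2e}) has two parts. The first concerns the order in which blocks learn. Blocks whose bias lies above the data receive no gradient, and weight decay lowers their biases together. When they reach the data, the first of them starts to fold it. Its output never exceeds its bias, so the later blocks stay inactive while it stays ahead of them.

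The second part concerns the fold itself. While the new kink passes through the data, the loss is nonconvex and the earlier layers can be pulled far from their targets. Proposition \ref{prop:point} shows that the negative gradient nevertheless does not point away from the correct biases. The proof identifies all points where it fails to point strictly towards them. This one inequality gives convergence of the new fold and repair of the earlier ones, and it keeps the active block ahead of the inactive ones.
\end{remark}

\subsubsection{Problems on which shallow nets and kernels have no advantage}
Let $d=1$. The \emph{fine distribution} of $K$ has balanced classes. Its positive examples are uniform on $K$, and its negative examples are uniform on the middle halves of the gaps created in round $L$. This is the type of distribution on which \cite{mss} proved that training fails.

\begin{corollary}[Learning without weak shallow approximation]\label{cor:fine}
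On the fine distribution of any $K$, every ReLU network of depth $D$ and width $m$ has test error at least
\[
\frac12-\frac{(m+1)^D}{2^{L-1}}.
\]
In contrast, with probability at least $1-\zeta$, the training of Theorem \ref{thm:e2e} reaches test error at most $\eps$ for every $K$ covered by that theorem. The training of Theorem \ref{thm:unfreeze} does so for the middle-thirds set in $[-\frac12,\frac12]$.
\end{corollary}

Theorem \ref{thm:e2e} also covers a one-dimensional projection of the XOR distribution. For uniform $z\in\{\pm1\}^{L+1}$ and $u\in[-r,r]$, take
\[
x=v_0+\sum_{l=1}^{L-1}v_lz_l+(v_L+2r)z_L+2rz_{L+1}+u,\qquad y=-z_Lz_{L+1}.
\]
The positive examples are then uniform on $K$, and the negative ones are at distance at least $2r$ from it.

Our last result shows that these guarantees cannot be explained by an NTK margin at any depth.

\begin{proposition}[No kernel has a useful margin]\label{prop:kernel}
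Let $L\ge2$, and let all ratios of $K$ equal $\rho\le\frac14$. Draw $(v_0,r_1)$ uniformly from $[\frac{11}{32},\frac{13}{32}]\times[\frac1{16},\frac3{32}]$. Let $\phi$ be any measurable feature map into the unit ball of a Hilbert space, chosen independently of $K$ and the data. For $n$ examples from the fine distribution, the margin $\gamma=\max_{\|a\|\le1}\min_iy^i\langle a,\phi(x^i)\rangle$ satisfies
\[
\E[\gamma^2]\le\frac1n+C\,2^{-L/2}.
\]
\end{proposition}

By Markov's inequality, a bound of order $1/(\gamma^2n)$ is therefore at least a constant, with constant probability, for all $n\le2^{L/2}$.

\section{Conclusions and Future Directions}
We showed that the exponential separation between deep and shallow ReLU networks is attained by gradient methods in polynomial time. The mechanism is that a network whose slopes are fixed at $\pm1$ can reduce the spread of its output only by folding the data. Each fold reveals a finer scale, and it also lowers the gradient noise enough to refine all earlier layers to that scale. Several questions remain.

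\begin{itemize}
\item Does the separation hold for wide networks with all weights trained from a Gaussian initialization? With our loss, free slopes could reduce the spread by shrinking instead of folding.
\item Can the schedule be removed for ratios close to $\frac12$? This would give end-to-end training under uniform inputs, which our two theorems do not provide together.
\item A mislabeled point far from $K$ dominates the squared loss. Tolerating a constant rate of label noise seems to require a loss with bounded influence.
\item Our lower bound is superpolynomial only when the depth drops by more than a logarithmic factor. We do not show such a gap between two consecutive depths.
\end{itemize}

\clearpage
\appendix
\section*{Appendix}
\section{Preliminaries: digits and the output bias}
For a positive example, write $\xi$ as in Eq.~\ref{eq:cantor}. The digits $z_1,\dots,z_L$ and the remainder $u$ are independent and uniform. Set $z_0=1$ and
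\[
S_l:=\sum_{j=l}^Lv_jz_j+u\qquad(1\le l\le L+1).
\]
The variable $S_l$ is symmetric, has a density, is independent of $z_1,\dots,z_{l-1}$, and satisfies $|S_l|\le r_l$. For $l\le L$,
\begin{equation}\label{eq:gap}
|S_l|=z_lS_l=v_l+z_lS_{l+1}\ge(1-2\rho_l)r_l.
\end{equation}

\begin{lemma}[The network reads the digits]\label{lem:digits}
Consider the network in Eq.~\ref{eq:netA}.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $\|w-w^\star\|_1+\sum_{j<l}|b_j-v_j|<(1-2\rho_l)r_l$ for all $1\le l\le k$. Then every positive example has $h_k=|q_k|$, where $q_k:=x_1+\langle w,\bar x\rangle-\sum_{j=0}^kb_jz_j$.
\item For all parameters and all $x\in[-1,1]^d$, we have $|h_L(x)-h^\star(x)|\le\|w-w^\star\|_1+\|b-v\|_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By definition $h_0=|q_0|$. For $1\le l\le k$, the hypothesis gives $|q_{l-1}-S_l|<(1-2\rho_l)r_l$, so $q_{l-1}$ has sign $z_l$ by Eq.~\ref{eq:gap}. By induction, $h_l=|z_lq_{l-1}-b_l|=|q_l|$.

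(ii) First take $(w,b)=(w^\star,v)$. For any input, expanding the absolute values gives $h_L=|\xi-v_0-\sum_{l\ge1}\pm v_l|$ for some choice of signs. Hence $h_L\ge h^\star$. By (i), $h_L$ vanishes at every center, and it is $1$-Lipschitz in $\xi$. Hence $h_L\le h^\star$. The general case follows because $h_L$ is $1$-Lipschitz in each parameter.
\end{proof}

\begin{lemma}[Fitting the output bias]\label{lem:tau}
If $\sup_x|h(x)-h^\star(x)|\le\eps r/3$, then after $\tau$ is fitted, $\tau-h$ is $\eps$-accurate with probability at least $1-\zeta/2$.
\end{lemma}
\begin{proof}
A step of size one sets $\tau=h(x)$ if the example has positive loss, and otherwise does nothing. A positive example can only raise $\tau$, to a value at most $(1+\eps/3)r$. A negative example can only lower it, to a value at least $(1-\eps/3)r$. So once a positive example with $|u|\ge(1-\eps/3)r$ has been drawn, $\tau$ stays in $[(1-2\eps/3)r,(1+\eps/3)r]$. Each step draws such an example with probability at least $p\eps/3$.
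\end{proof}

\section{Proof of Theorem \ref{thm:unfreeze}}\label{app:unfreeze}
Let $P=d+L$, $\nu=\eps\alpha^2/6$ and $r_0=1$, so that $r_{k+1}\ge\alpha r_k$ for $0\le k\le L$. For a large absolute constant $C_0$, choose the step-size and the stage length as
\[
\eta=\frac{p\nu^2}{C_0P^2\log(P/(p\nu\zeta))},\qquad T_1=\left\lceil\frac{3\log(2/\nu)}{\eta p}\right\rceil.
\]
In stage $k$, define
\[
\Delta=(w^\star-w,\ b_0-v_0,\dots,b_k-v_k),\qquad\psi=(\bar x,z_0,\dots,z_k).
\]
Then $q_k=S_{k+1}-\langle\Delta,\psi\rangle$. We show by induction that stage $k$ ends with
\begin{equation}\label{eq:stageend}
\|\Delta\|_1\le\eps\alpha r_{k+1}/3.
\end{equation}

\paragraph{The recursion.} The biases after $b_k$ are still zero, so $h_L=h_k$. Suppose that $k=0$, or that the coordinates of $\Delta$ other than the last have $\ell_1$ norm below $\alpha r_k$. Since $(1-2\rho_l)r_l\ge\alpha r_k$ for $l\le k$, Lemma \ref{lem:digits}(i) then applies in a neighborhood of the current parameters. The SGD step is therefore
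\[
\Delta^{t+1}=\Delta^t+\eta\,\one_{\{y=1\}}q_k\psi=(I-A)\Delta^t+\eta M^t.
\]
Here $A=\eta\Pr(y=1)\,\E[\psi\psi^\top\mid y=1]$ is diagonal with entries in $[\eta p/3,\eta]$. The term $M^t$ is a martingale difference, because $S_{k+1}$ is centered and independent of $\psi$. Counting $t$ from the start of the stage, we get
\[
\Delta^t=(I-A)^t\Delta^0+N^t,\qquad N^t:=\eta\sum_{s<t}(I-A)^{t-1-s}M^s.
\]

\paragraph{The noise.} Stop at the first time that $\|N^t\|_1>\nu r_k$, and set $M^s=0$ from then on. For $k\ge1$, Eq.~\ref{eq:stageend} holds for the previous stage. Before the stopping time, the coordinates other than the last thus have $\ell_1$ norm at most $(\eps\alpha/3+\nu)r_k<\alpha r_k$. So the recursion is valid up to that time.

We also have $\|\Delta^0\|_1+r_{k+1}\le\frac43r_k$. For $k\ge1$ this follows from $v_k+r_{k+1}=r_k$, and for $k=0$ from $\|w^\star\|_1+|v_0|+r_1\le1$. Hence $|q_k|\le2r_k$ before the stopping time, and every coordinate of $M^s$ is at most $4r_k$ in absolute value. The squared bounds on the terms of $N^t_j$ sum to at most $48\eta r_k^2/p$. For each $t$ and $j$, Azuma's inequality gives
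\[
\Pr\big(|N^t_j|>\nu r_k/P\big)\le2\exp\left(-\frac{p\nu^2}{96\eta P^2}\right).
\]
There are at most $P^2T_1$ choices of stage, step and coordinate. For large $C_0$, a union bound shows that no stage is stopped, with probability at least $1-\zeta/2$.

\paragraph{Conclusion.} On this event,
\[
\|\Delta^{T_1}\|_1\le2r_ke^{-\eta pT_1/3}+\nu r_k\le2\nu r_k\le\eps\alpha r_{k+1}/3,
\]
which is Eq.~\ref{eq:stageend}. For $k=L$, Lemma \ref{lem:digits}(ii) and Lemma \ref{lem:tau} give $\eps$-accuracy. The $(L+1)T_1$ steps, together with those used for $\tau$, are within the stated bound. \qed

\section{Proof of Theorem \ref{thm:e2e}}\label{app:e2e}
In this section $x$ is uniform on $K$, and we assume $\rho_0\le1/12$.

\subsection{The target biases}
Let $\theta_l^\star:=\min K+r_l$ for $1\le l\le L+1$, so that $\theta_1^\star=v_0$ and $\theta_{l+1}^\star=\theta_l^\star-v_l$. Write $g_l^\star$ for the hidden values of Eq.~\ref{eq:netB} at these biases, and set $R_l:=g_{l-1}^\star-\theta_l^\star$. Then
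\[
R_1=x-v_0,\qquad R_{l+1}=v_l-|R_l|.
\]
By Lemma \ref{lem:digits}(ii), $|R_{L+1}|=h^\star$ on all of $[-1,1]$. On $K$, Eq.~\ref{eq:gap} gives $R_1=S_1$ and $R_{l+1}=-z_lS_{l+1}$.

The signs $s_l:=-\sign(R_l)$ satisfy $s_1=-z_1$ and $s_l=z_{l-1}z_l$ for $2\le l\le L$. So they are independent and uniform. Since $S_l$ is symmetric, $R_l$ has the law of $S_l$ and is independent of $s_1,\dots,s_{l-1}$.

\begin{lemma}\label{lem:tail}
For $l\le L$ and $a\in[0,1]$, we have $\Pr(|R_l|<ar_l)\le\max\{0,2a-1\}$.
\end{lemma}
\begin{proof}
Let $Q_l(s)=\Pr(|S_l|>(1-s)r_l)$ for $s\in[0,1]$, so that $Q_{L+1}(s)=s$. Suppose that $Q_{l+1}(s)\ge s$ for all $s$. By Eq.~\ref{eq:gap},
\[
Q_l(s)=\Pr\big(S_{l+1}>(1-s/\rho_l)r_{l+1}\big).
\]
This is at least $s/(2\rho_l)$ for $s\le\rho_l$, at least $\frac12$ for $s\ge\rho_l$, and equal to $1$ for $s\ge2\rho_l$. Hence $Q_l(s)\ge\min\{1,s/(4\rho_l)\}\ge\min\{1,2s\}$. This proves the claim and continues the induction.
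\end{proof}

\subsection{One fold}
The next lemma concerns a fold placed at a random offset $t$ from the center of a symmetric variable $R$. The quantity $\Gamma$ below is the derivative of $\frac12\operatorname{Var}|st-R|$ at $s=1$.

\begin{lemma}\label{lem:scalar}
Let $R=R_l/r_l$ with $l\le L$, and let $t$ be independent of $R$ with $\E t^2\le9$. Then
\[
\Gamma:=\Cov\big(|t-R|,\ t\sign(t-R)\big)\ \ge\ c\,\rho_l\min_{B\in\{0\}\cup[1,\infty)}\E\big(|t|-B\big)^2.
\]
\end{lemma}
\begin{proof}
Put $a=|t|$, $F(a)=\Pr(|R|<a)$ and $\mu=\E|t-R|\le4$. By the symmetry of $R$,
\[
\mu=\E\max\{a,|R|\},\qquad\Gamma=\E\big[a^2-\mu aF(a)\big].
\]
Also $\frac12<|R|\le1$ and $\E|R|=1-\rho_l$. Let $\pi=\Pr(a\le\frac12)$ and $B=\max\{1,\mu\}$. We claim that
\begin{equation}\label{eq:two}
\Gamma\ge\tfrac1{49}\E\big[(a-B)^2\one_{\{a>1/2\}}\big]\qquad\text{and}\qquad\Gamma\ge\tfrac1{10}\rho_l\,\pi\,\E a^2.
\end{equation}

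\paragraph{Case 1: $\mu\le1$.} By Lemma \ref{lem:tail}, $F(a)\le a$ for all $a$, and $a-F(a)\ge|a-1|$ for $a>\frac12$. So the integrand in $\Gamma$ is nonnegative, and it is at least $a|a-1|\ge(a-1)^2$ when $a>\frac12$. This gives the first inequality, and also $\Gamma\ge\E(a-1)_+$. Next,
\[
1-\mu=\E\big[1-\max\{a,|R|\}\big]\ge\rho_l\pi-\E(a-1)_+\ge\rho_l\pi-\Gamma.
\]
Since $F(a)\le a$, we have $\Gamma\ge(1-\mu)\E a^2\ge(\rho_l\pi-\Gamma)\E a^2$. Rearranging and using $\E a^2\le9$ gives the second inequality.

\paragraph{Case 2: $\mu>1$.} Adding $\mu\,\E[\mu-\max\{a,|R|\}]=0$ to $\Gamma$ gives
\[
\Gamma=\E\big[(a-\mu)^2\one_{\{|R|<a\}}\big]+\E\big[\big(a^2+\mu(\mu-|R|)\big)\one_{\{|R|\ge a\}}\big].
\]
Both integrands are nonnegative. When $\frac12<a\le|R|$, the second is at least $\frac14\ge(a-\mu)^2/49$. This gives the first inequality. When $a\le\frac12$, the second integrand is at least $1-|R|$. So $\Gamma\ge\rho_l\pi$, which gives the second inequality.

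\medskip
It remains to combine the two bounds in Eq.~\ref{eq:two}. If $\pi\ge\frac12$, then $\Gamma\ge\rho_l\E a^2/20$. Otherwise $\E a^2\ge\frac18$, so $\pi\le80\Gamma/\rho_l$, and $\E(a-B)^2\le49\Gamma+16\pi\le C\Gamma/\rho_l$.
\end{proof}

We also need the following form of the theorem of \cite{fkn}. We include the standard proof.

\begin{lemma}\label{lem:fkn}
Let $t=\sum_j\beta_j\chi_j$, where the $\chi_j$ are independent uniform signs. For every $B\ge0$,
\[
\min_{j,\pm}\|\beta\pm Be_j\|\le C\,\big\||t|-B\big\|_{L^2}.
\]
\end{lemma}
\begin{proof}
Let $\epsilon=\||t|-B\|_{L^2}$ and $\sigma^2=\|\beta\|^2-\max_j\beta_j^2$. The triangle inequality gives $|\|\beta\|-B|\le\epsilon$. The polynomial $Q=t^2-\|\beta\|^2$ satisfies
\[
\E Q^2=2\sum_j\beta_j^2(\|\beta\|^2-\beta_j^2)\ge2\|\beta\|^2\sigma^2.
\]
Every polynomial of degree two in independent uniform signs satisfies $\|Q\|_{L^2}\le e^2\|Q\|_{L^1}$ \cite[Theorem 9.22]{od}. Factoring $Q$ and applying Cauchy--Schwarz gives $\|Q\|_{L^1}\le2\epsilon\cdot2\|\beta\|$. Hence $\sigma\le C\epsilon$. Finally, $\max_j|\beta_j|$ lies within $\sigma$ of $\|\beta\|$, and so within $\sigma+\epsilon$ of $B$.
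\end{proof}

\subsection{The population gradient}
Fix $1\le l\le L$. Define the normalized error and the normalized population gradient of the first $l$ blocks by
\[
\delta:=\frac{(\theta_j-\theta_j^\star)_{j\le l}}{r_l},\qquad G:=\frac{\Cov\big(g_l,\nabla_{(\theta_1,\dots,\theta_l)}g_l\big)}{r_l}.
\]
Each $g_j$ has slope $\pm1$ in $x$, so an example hits a kink with probability zero. Let
\[
Z:=\{0\}\cup\{Be_l:|B|\ge1\}\subset\R^l.
\]
Besides the target, $Z$ contains the points at which the first $l-1$ biases are exact and the $l$th kink misses the data.

\begin{proposition}\label{prop:point}
If $\rho_0$ is small enough and $\|\delta\|\le1.2$, then $\langle G,\delta\rangle\ge c\rho^2L^{-2}\dist(\delta,Z)^2$.
\end{proposition}
\begin{proof}
Rescale lengths so that $r_l=1$. Let $\beta_j=\delta_j-\delta_{j-1}$ with $\delta_0=0$, so that $\|\beta\|\le3$. Let $\omega\le3$ be the distance from $\beta$ to the set $\{0\}\cup\{Be_j:|B|\ge1,\ j\le l\}$.

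\paragraph{Step 1: the offsets.} Define $\tilde t_j$ by $g_{j-1}-\theta_j=R_j-\tilde t_j$, and let $\dot t_j$ be its derivative with respect to the biases in the direction $\delta$. From $g_j=\theta_j-|g_{j-1}-\theta_j|$ we get $\tilde t_1=\dot t_1=\beta_1$ and
\[
\tilde t_{j+1}=\beta_{j+1}+|R_j-\tilde t_j|-|R_j|,\qquad\dot t_{j+1}=\beta_{j+1}+\sign(\tilde t_j-R_j)\,\dot t_j.
\]
Since $g_l=\theta_l-|\tilde t_l-R_l|$,
\begin{equation}\label{eq:truecov}
\langle G,\delta\rangle=\Cov\big(|\tilde t_l-R_l|,\ \dot t_l\sign(\tilde t_l-R_l)\big).
\end{equation}
If each earlier kink lies in its gap, both recursions reduce to $t_1=\beta_1$ and $t_{j+1}=\beta_{j+1}+s_jt_j$. The solution is
\[
t_j=\sum_{i\le j}\beta_i\,s_is_{i+1}\cdots s_{j-1}.
\]
The sign products are independent and uniform, except that the last one equals $1$. Multiplying by an independent uniform sign does not change $|t_j|$, so $|t_j|$ is distributed as the absolute value of a Rademacher sum. Moreover, $t_l$ is independent of $R_l$. Lemmas \ref{lem:scalar} and \ref{lem:fkn}, together with $\rho_l\ge\rho^2$, give
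\begin{equation}\label{eq:idealcov}
\Cov\big(|t_l-R_l|,\ t_l\sign(t_l-R_l)\big)\ge c\rho^2\omega^2.
\end{equation}

\paragraph{Step 2: earlier kinks rarely leave their gaps.} For $j<l$, let $E_j$ be the event $|t_j|\ge r_j/2$. Recall that $|R_j|>r_j/2$. If no $E_j$ occurs, induction gives $\tilde t_l=\dot t_l=t_l$. If $j$ is the first index for which $E_j$ occurs, then $\tilde t_j=\dot t_j=t_j$, and the recursions give
\[
\max\{|t_l|,|\tilde t_l|,|\dot t_l|\}\le|t_j|+3(l-j).
\]
By the definition of $\omega$, deleting one coordinate of $\beta$ leaves a vector of norm at most $\omega$. The deleted coordinate is at most $3$ in absolute value, and $r_j\ge\rho^{-(l-j)}\ge12$. Hoeffding's inequality gives
\[
\Pr(E_j)\le2\exp\left(-\frac{r_j^2}{32\omega^2}\right)\le C\big(\omega\rho^{\,l-j}\big)^{16},
\]
where the probability is zero if $\omega=0$. Also $\|t_j\|_{L^4}\le C$. By H\"older's inequality, each of the two variables in Eq.~\ref{eq:truecov} is within $L^2$ distance
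\[
C\sum_{j<l}(l-j)\Pr(E_j)^{1/4}\le C\rho^4\omega^4\le C\rho^4\omega^2
\]
of its counterpart in Eq.~\ref{eq:idealcov}. The counterparts have $L^2$ norm at most $4$, so the two covariances differ by at most $C\rho^4\omega^2$. For small $\rho_0$ we conclude that $\langle G,\delta\rangle\ge c\rho^2\omega^2$.

\paragraph{Step 3: returning to $\delta$.} Let $\beta^0$ attain the distance $\omega$, and let $\delta^0$ be its vector of partial sums. Then $\|\delta-\delta^0\|\le L\omega$. If $\delta^0\in Z$, we are done. Otherwise $\beta^0=Be_j$ with $j<l$, so $\|\delta^0\|\ge\sqrt2$. In that case $L\omega\ge0.2\ge\|\delta\|/6\ge\dist(\delta,Z)/6$.
\end{proof}

\subsection{One step of SGD}
For a sufficiently small absolute constant $c_0$, set
\[
\kappa=\frac{c_0\eps\rho}L,\qquad\lambda=\kappa^{28},\qquad\eta=\kappa^{31},\qquad T_0=\kappa^{-61},\qquad n_0=\kappa^{-60}.
\]
Call an iterate \emph{$l$-regular} if $\|\delta\|\le1.2$ and blocks $l+1,\dots,L$ share a bias $\bar\theta$ with $\max_Kg_l\le\bar\theta\le1$. For $l=L$ there is no $\bar\theta$, and all statements about it are to be ignored. At an $l$-regular iterate the later blocks are the identity on $K$ and have zero gradient. So they remain tied, and
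\begin{equation}\label{eq:pack}
\bar\theta^+=(1-\eta\lambda\sh)\,\bar\theta.
\end{equation}
Since $g_l\le\theta_l$, the condition $\max_Kg_l\le\bar\theta$ holds whenever $\theta_l\le\bar\theta$.

The function $g_l$ is $2$-Lipschitz in each bias. At an $l$-regular iterate we therefore have, on $K$,
\begin{equation}\label{eq:lip}
|g_l-\theta_{l+1}^\star-R_{l+1}|\le2\sqrt L\,\|\delta\|\,r_l.
\end{equation}
It follows that $|g_l-\theta^\star_{l+1}|\le3\sqrt Lr_l$ and $\sh\le3\sqrt Lr_l$. The batch version $\widehat G$ of $G$ has norm at most $6L$. Because $K\subset[\frac14,\frac12]$, the vector $\theta_{\le l}=(\theta_1,\dots,\theta_l)$ has entries in $[\frac15,1]$. Eq.~\ref{eq:update} becomes
\begin{equation}\label{eq:step}
\delta^+=\delta-\eta\Big(\widehat G+\lambda\frac{\sh}{r_l}\theta_{\le l}\Big),\qquad\|\delta^+-\delta\|\le\frac\eta\kappa.
\end{equation}

Each coordinate of $\widehat G$ is a batch covariance of bounded variables. We apply Hoeffding's inequality conditionally on the past and take a union bound over steps, coordinates and $l$. With probability at least $1-\zeta/2$, the following hold for all $T+1$ batches:
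\begin{itemize}
\item $\|\widehat G-G\|\le CL\sqrt{\log(LT/\zeta)/n}\le\lambda\kappa$ whenever the iterate is $l$-regular;
\item each of $R_1,\dots,R_L$ takes each sign on at least a third of the batch;
\item the batch mean of $R_{L+1}$ is at most $\kappa r$ in absolute value.
\end{itemize}
The rest of the proof is deterministic on this event.

\begin{lemma}\label{lem:step}
Consider a step from an $l$-regular iterate.
\begin{enumerate}[label=(\alph*)]
\item If $\dist(\delta,Z)\ge\kappa^9/2$, then $\|\delta^+\|^2\le\|\delta\|^2-\eta\kappa^2\dist(\delta,Z)^2$. We call such a step \emph{fast}.
\item If $\|\delta-e_l\|\le\kappa$, then $\sh\le2r_l$ and $\|\delta^+\|^2\le\|\delta\|^2-\eta\lambda/10$. Moreover, $\theta_l\le\bar\theta$ implies $\theta_l^+\le\bar\theta^+$.
\end{enumerate}
\end{lemma}
\begin{proof}
Expand the square in Eq.~\ref{eq:step}, and use Proposition \ref{prop:point} and $\eta=\lambda\kappa^3$. This gives
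\begin{equation}\label{eq:onestep}
\|\delta^+\|^2\le\|\delta\|^2-2\eta\kappa^2\dist(\delta,Z)^2-2\eta\lambda\frac{\sh}{r_l}\langle\theta_{\le l},\delta\rangle+4\eta\lambda\kappa.
\end{equation}
The last two terms add up to at most $\eta\lambda/\kappa\le\eta\kappa^{20}/4$, which proves (a).

For (b), note that at $\delta=e_l$ we have $g_l=g_{l-1}=\theta_l^\star+R_l$ on $K$. So when $\|\delta-e_l\|\le\kappa$, both $g_{l-1}$ and $g_l$ are within $0.01r_l$ of $\theta_l^\star+R_l$. The variable $R_l/r_l$ lies in $[\frac34,1]$ or in $[-1,-\frac34]$, each for at least a third of the batch. Hence
\[
r_l/2\le\sh\le2r_l\qquad\text{and}\qquad\bar g\le\theta_l^\star+r_l/2.
\]
Also $\langle\theta_{\le l},\delta\rangle\ge\frac15-\sqrt L\kappa\ge\frac16$, so Eq.~\ref{eq:onestep} gives the stated decrease. Finally, an example with $g_{l-1}>\theta_l$ has $R_l>0$, and therefore $g_l>\bar g$. Thus
\[
\frac{\partial\Fh}{\partial\theta_l}=\frac2n\sum_{i:\,g_{l-1}(x^i)>\theta_l}\big(g_l(x^i)-\bar g\big)\ge0.
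\]
So $\theta_l^+\le(1-\eta\lambda\sh)\theta_l$, and the last claim follows from Eq.~\ref{eq:pack}.
\end{proof}

\subsection{Induction over the layers}
Say that block $l$ is \emph{ready} if
\[
\theta_l=\theta_{l+1}=\dots=\theta_L,\qquad\delta_l\ge1,\qquad\|\delta-e_l\|\le2\kappa^7.
\]
Such an iterate is $l$-regular. We follow the dynamics from there through three phases, at the end of which block $l+1$ is ready.

\paragraph{Phase 1: block $l$ enters the data.} This phase lasts while $\|\delta-e_l\|\le\kappa$. By Lemma \ref{lem:step}(b), the inequality $\theta_l\le\bar\theta$ is preserved and $\|\delta\|^2$ drops by at least $\eta\lambda/10$ per step. So the iterates stay $l$-regular and the phase ends.

By Eq.~\ref{eq:step}, at least $\kappa^2/(4\eta)$ of its steps start from points with $\|\delta-e_l\|\ge\kappa/2$. At those points $\dist(\delta,Z)\ge\kappa/4$, because $\delta_l\le\|\delta\|\le1+2\kappa^7$. By Lemma \ref{lem:step}(a), these steps lower $\|\delta\|^2$ by at least $\kappa^6/64$ in total. The phase therefore ends with
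\begin{equation}\label{eq:ahead}
\|\delta\|\le1-\kappa^6/200.
\end{equation}

\paragraph{Phase 2: the first $l$ blocks converge.} This phase lasts while $\|\delta\|>\kappa^9$. Under Eq.~\ref{eq:ahead}, every step of this phase from an $l$-regular iterate is fast, and so it preserves Eq.~\ref{eq:ahead}. We must check that $\bar\theta$ does not fall below $\theta_l$. Consider the steps of Phases 1 and 2 taken while the iterates are $l$-regular.
\begin{itemize}
\item A fast step lowers $\|\delta\|^2$ by at least $\eta\kappa^{20}/4$, so there are at most $6/(\eta\kappa^{20})$ of them. Each lowers $\bar\theta$ by at most $\eta\lambda r_l/\kappa$.
\item Any other step belongs to Phase 1 and starts with $1-\kappa^9\le\|\delta\|\le1+2\kappa^7$. By Lemma \ref{lem:step}(b), there are at most $61\kappa^7/(\eta\lambda)$ of them. Each lowers $\bar\theta$ by at most $2\eta\lambda r_l$.
\end{itemize}
In total $\bar\theta$ drops by at most $128\kappa^7r_l$. After each step of Phase 2 we thus have
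\[
\frac{\bar\theta-\theta_l^\star}{r_l}\ge1-128\kappa^7\ge1-\frac{\kappa^6}{200}\ge\delta_l.
\]
By induction, all these iterates are $l$-regular. The two phases together take at most $62\kappa^{-52}$ steps.

\paragraph{Phase 3: the remaining blocks descend.} A step from an $l$-regular iterate preserves the bound $\|\delta\|\le\kappa^9$. Indeed, the step is fast if $\|\delta\|\ge\kappa^9/2$, and in any case it has length at most $\eta/\kappa\le\kappa^9/2$.

Let $l<L$. Since $r_{l+1}\ge\rho^2r_l$, Eq.~\ref{eq:lip} gives
\begin{equation}\label{eq:close}
|g_l-\theta_{l+1}^\star-R_{l+1}|\le\kappa^7r_{l+1}\quad\text{on }K.
\end{equation}
So the iterates remain $l$-regular while $\bar\theta>\theta_{l+1}^\star+(1+\kappa^7)r_{l+1}$. This inequality holds at the start of the phase, and we end the phase when it first fails.

As in the proof of Lemma \ref{lem:step}(b), Eq.~\ref{eq:close} implies $r_{l+1}/2\le\sh\le2r_{l+1}$. Since $\frac14\le\bar\theta\le1$, each step lowers $\bar\theta$ by between $\eta\lambda r_{l+1}/8$ and $2\eta\lambda r_{l+1}$. The distance to cover is at most $3r_l$, so the phase takes at most $25/(\eta\lambda\rho^2)$ steps. At its end,
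\[
1\le\frac{\bar\theta-\theta_{l+1}^\star}{r_{l+1}}\le1+\kappa^7\qquad\text{and}\qquad\|\theta_{\le l}-\theta_{\le l}^\star\|\le\kappa^9r_l\le\kappa^7r_{l+1}.
\]
Hence block $l+1$ is ready.

\paragraph{Conclusion.} At initialization all biases equal $1$. The argument of Phase 3 with $l=0$, $r_0=1$ and no active block shows that block $1$ becomes ready. By induction, Phase 2 for block $L$ is complete after at most
\[
(L+1)\big(62\kappa^{-52}+25\rho^{-2}\kappa^{-59}\big)\le T_0
\]
steps. For $l=L$, regularity requires only $\|\delta\|\le1.2$, so $\|\delta\|\le\kappa^9$ holds from then until step $T$.

By the Lipschitz bound in the biases, $|g_L-g_L^\star|\le\kappa r$ on all of $[-1,1]$. The mean of the last batch satisfies $|\bar g-\theta_{L+1}^\star|\le2\kappa r$. So $h=|g_L-\bar g|$ is uniformly within $3\kappa r\le\eps r/3$ of $h^\star$. Lemma \ref{lem:tau} completes the proof. \qed

\section{Proofs of Corollaries \ref{cor:uniform} and \ref{cor:fine}}
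We use the counting argument of \cite{telgarsky}. Restrict a ReLU network of depth $D$ and width $m$ to a line. On an interval where all earlier neurons are affine, each neuron of the next layer adds at most one breakpoint. So the output has at most $(m+1)^D$ affine pieces, and its sign is constant on each of at most $N:=2(m+1)^D$ intervals.

\begin{proof}[Proof of Corollary \ref{cor:uniform}]
(i) We have $|K|=(1-\frac1L)^L\ge\frac14$, so Theorem \ref{thm:unfreeze} applies with $\alpha=1/L$ and $p=1/8$. An $\eps$-accurate network errs only where $|\Phi^\star|\le\eps r$. The corresponding values of $\xi$ form a set of length at most $2^L\cdot4\eps r=2\eps|K|$. The density of $\xi$ is at most $\frac12$, so the test error is at most $\eps$.

(ii) Fix $\bar x$ and let $k=\lfloor L/2\rfloor$. The $2^k$ intervals present after round $k$ have equal lengths, which add up to $(1-\frac1L)^k\ge\frac12$. In each of them, $K$ occupies a fraction $(1-\frac1L)^{L-k}\in[\frac14,\frac34]$. Since $N\le2^{k-1}$, the predicted label is constant on the interior of at least half of these intervals. It is therefore wrong on a set of $\xi$ of length at least $\frac1{16}$. Given $\bar x$, the density of $\xi$ on $[-\frac12,\frac12]$ equals $\frac12$, so the error is at least $\frac1{32}$.
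\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fine}]
Each of the $2^{L-1}$ intervals present after round $L-1$ carries mass $2^{-L}$ from each class. The predicted label is constant on the interior of all but $N$ of them. So the error is at least $(2^{L-1}-N)2^{-L}$, as claimed.

For the upper bounds, $\rho_L\le\frac13$ in both cases. Every negative example is then at distance at least $(1-2\rho_L)r_L/2\ge r/2$ from $K$. An $\eps$-accurate network thus has test error at most $\eps$.
\end{proof}

\section{Proof of Proposition \ref{prop:kernel}}
Condition on $\phi$ and let $k(x,x')=\langle\phi(x),\phi(x')\rangle$. Since $0\le\gamma\le\|\frac1n\sum_iy^i\phi(x^i)\|$,
\[
\E[\gamma^2]\le\frac1n+\E\big[yy'k(x,x')\big],
\]
where $(x,y)$ and $(x',y')$ are independent given $K$.

Write $x=v_0+r_1X$. The law of $(X,y)$ does not depend on $(v_0,r_1)$, and $|X|\le1$. Couple a positive example $X^+$ and a negative example $X^-$, independently of $(X',y')$, so that they lie in the same interval after round $L-1$. Then $|X^+-X^-|\le2\rho^{L-1}$ and
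\begin{equation}\label{eq:kdiff}
\E\big[yy'k(x,x')\big]=\tfrac12\E\big[y'\big(k(x^+,x')-k(x^-,x')\big)\big].
\end{equation}

Let $j=\lfloor L/2\rfloor$. With probability $1-2^{-j}$, the points $X'$ and $X^-$ lie in different intervals after round $j$, and then $|X^--X'|\ge\rho^{j-1}$. Fix such $X^+,X^-,X'$ and set
\[
s=\frac{X^+-X^-}{X^--X'},\qquad\tilde r_1=(1+s)r_1,\qquad\tilde v_0=v_0-sr_1X'.
\]
Then $|s|\le2\rho^{L-j}$, and
\[
\big(v_0+r_1X^+,\ v_0+r_1X'\big)=\big(\tilde v_0+\tilde r_1X^-,\ \tilde v_0+\tilde r_1X'\big).
\]
The linear map $(v_0,r_1)\mapsto(\tilde v_0,\tilde r_1)$ is within $C|s|$ of the identity. It therefore changes the uniform law on our fixed rectangle by at most $C|s|$ in total variation. So the conditional laws of $(x^+,x')$ and $(x^-,x')$ are within $C|s|$ in total variation. Since $|k|\le1$, Eq.~\ref{eq:kdiff} is at most $2^{-j}+C\rho^{L-j}\le C\,2^{-L/2}$. \qed

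\end{document}
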